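# How Short Can a Fair Wait-Free Lock Attempt Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Blelloch gave a wait-free tryLock that takes $O(\kappa^2L^2T)$ steps and succeeds with probability at least $1/(\kappa L)$ against an oblivious scheduler. Here $\kappa$ bounds the contention on a lock, $L$ the number of locks in an attempt, and $T$ the length of a critical section. We study how far attempts can be shortened against a strong adversary, which sees each coin as soon as it is flipped.

If critical sections take $T\ge2$ sequential steps and every attempt takes at most $S$ steps, we show that the success probability that can be guaranteed is $O\big(S^2\sqrt{\log(\kappa L)}/(\kappa LT)^{3/2}\big)$, whatever synchronization primitives are used. For one lock, known $\kappa$ and $T$, and polynomially many processes, we determine the trade-off between steps and fairness up to polylogarithmic factors. The matching algorithm uses CAS, fetch-and-increment and unbounded memory. In this setting, with constant $T$, success probability $1/\kappa$ costs $\tilde\Theta(\kappa^{1/4})$ steps against the strong adversary, but only $O(\log\kappa)$ steps against an oblivious scheduler.

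## 1 Introduction

A lock can be made wait-free by letting processes run one another's critical sections. Helping takes time, however, and a process that must answer quickly cannot help everyone ahead of it. It has to be allowed to fail, and we then want its chance of success to be fair.

As an example, seat $\kappa$ philosophers around one pot with one ladle. Any of them can fill another's bowl, but only one bowl can be filled at a time. The philosophers are impatient, and each gives up after $S$ steps. If they all become hungry together and move at the same speed, only $O(S)$ bowls are filled in time. So we cannot promise each of them a chance better than $O(S/\kappa)$. Can we promise that much?

Ben-David and Blelloch [6] introduced this kind of guarantee for wait-free locks. Their *tryLock* takes $O(\kappa^2L^2T)$ steps and succeeds with probability at least $1/(\kappa L)$. An adaptive *player* chooses when attempts start, but the *scheduler* fixes the order of steps in advance. They ask whether attempts can be made shorter, and whether an adaptive scheduler can be handled.

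We show that these two improvements limit each other. For one lock, we determine by how much.

**Theorem 1.1 (Informal).** *Consider one lock with contention at most $\kappa$ and critical sections of $T\ge2$ sequential steps, where $\kappa$ and $T$ are known. Let the number of processes be between $\kappa$ and $\mathrm{poly}(\kappa)$. Allow $S$ steps per attempt in the worst case, where $cT\log^2\kappa\le S\le\kappa T$ for a suitable constant $c$. Up to factors polylogarithmic in $\kappa$, the best success probability that can be guaranteed is as follows.*

- **Oblivious scheduler:** $\dfrac{S}{\kappa T}$.
- **Strong adversary:** $\min\left\{\dfrac{S}{\kappa T},\ \dfrac{S^2}{(\kappa T)^{3/2}}\right\}$.

The first item is simple, and the second is our main contribution. For constant $T$, and ignoring logarithms, it has three consequences. The fastest attempts succeed with probability $\kappa^{-3/2}$. The fairness $1/\kappa$ of [6] is first reached at $\kappa^{1/4}$ steps. The strong adversary loses its advantage at $\sqrt\kappa$ steps.

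The lower bound holds for every $L$, with $\kappa L$ in place of $\kappa$, and allows arbitrary primitives and free local computation. Our algorithms are for $L=1$.

## 2 Assumptions and Approach

This section is informal. We take $T$ constant and $S$ polylogarithmic, and ignore logarithmic factors.

**Adversarial assumptions.** The strong adversary controls both the player and the scheduler. It sees a coin before the process that flipped it takes another step. This is the power that matters: the algorithm of Section 6.3 is $1/\kappa$-fair against any scheduler that sees only completed steps.

**Private lotteries.** Suppose each attempt draws a winning ticket with probability $1/\kappa$. The adversary stops each winner before it shows its ticket, along with a few losers as decoys. After collecting many winners, it starts its victim and releases them all together. The algorithm can respond by serving stalled attempts in order of age. But the adversary can still run about $\kappa$ waves of $\kappa$ attempts before its collection is served. This suggests a success probability of $\kappa^{-2}$.

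**Our algorithm.** We do better by letting other processes flip coins on behalf of a stalled attempt. A single substitute could be stalled too, so each such coin is the majority vote of a *jury* of about $\kappa$ later attempts. To hold up a jury, the adversary must stall about $\sqrt\kappa$ voters. It can therefore hold up only $\sqrt\kappa$ waves, which contain $\kappa^{3/2}$ attempts.

The adversary must not be able to choose between a private and a public lottery. We therefore use one tournament tree for both. An attempt climbs from its leaf using its own coins, while juries move a cursor down from the root. The attempt needs about $\log\kappa$ lucky coins in total, however they are divided between the two sides.

**Our lower bound.** A general algorithm has no recognizable tickets. We instead give each attempt a *value*, its chance of success against the worst continuation. The waiting attempts always have small total value, since few of them can succeed if they are run in lock step. We show that if new attempts are worth much more than $\kappa^{-3/2}$, value can be collected faster than the algorithm can pay it out.

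## 3 Related Work

**Wait-free locks.** The closest work is [6], from which we take the problem and the fairness measure. For one lock, long attempts need not fail at all. Afek, Dauber and Touitou [1] gave a universal construction whose cost depends on contention. Che [9] recently gave a deterministic lock with $O(\kappa T)$ steps, using fetch-and-increment and an atomic minimum update. We study budgets below $\kappa T$. Our lower bound does not rule out the original $O(\kappa^2L^2T)$ step bound of [6] against a strong adversary.

**Randomized mutual exclusion.** Rabin [16] used lotteries to give each of $k$ competitors probability $\Omega(1/k)$ of entering next. Saias [17] found that the scheduler could bias them, and Kushilevitz and Rabin [15] repaired the algorithm. Kushilevitz, Mansour, Rabin and Zuckerman [14] proved lower bounds on the size of the shared variable. These works have no helping, and so no bound on the steps of an attempt.

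**Shared coins.** Majority voting against a strong adversary is a standard tool in consensus; see Bracha and Rachman [8]. Aspnes [2] proved that tolerating $t$ hidden flips requires $\Omega(t^2)$ flips, and the same square root appears in our bounds. Our values are related to the probabilistic valencies of [2, 3, 5]. Those arguments concern a single decision, whereas ours accumulates many attempts over a long execution. Revealing a coin only in part is an instance of the splitting technique of Aumann and Maschler [4].

## 4 Model and Preliminaries

There are $P$ asynchronous processes. A tryLock *attempt* names at most $L$ locks and a critical section, called a *thunk*, of at most $T$ operations. It is *live* from its invocation to its response. At most $\kappa$ live attempts name any one lock.

Several processes may run the same thunk. Its *interval* extends from the first step of any run to the end of the first finished run. We require mutual exclusion as in [6]:

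- The thunk of a successful attempt finishes before the attempt responds.
- The thunk of a failed attempt never starts.
- Thunks of attempts that share a lock have disjoint intervals.

An algorithm has *step bound* $S$ if every attempt responds within $S$ of its own steps. The response counts as a step, and the invocation does not.

In the lower bound, a step may include any atomic operation and any amount of local computation. In the algorithms, we charge for every word instruction, including drawing a uniform integer from a range. We assume that counters do not overflow and that zero-initialized memory is unlimited.

### 4.1 Adversaries and Fairness

After its invocation, and after each step other than the response, an attempt draws a *coin* from a finite distribution determined by its local state. The coin is *pending* until the next step, which is determined by the state and the coin.

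The *strong adversary* sees the whole configuration, including pending coins, and chooses the next step or invocation. In the *oblivious* model of [6], the schedule is fixed in advance, and invocations are chosen from the history of completed steps.

**Definition 4.1.** An algorithm is *$v$-fair* against a class of adversaries if, for each of them, and conditioned on any execution up to the invocation of an attempt $p$, the probability that $p$ fails is at most $1-v$.

The conditioning expresses the player's freedom to choose when $p$ starts.

### 4.2 Thunks

Our algorithms use the idempotence theorem of [6]. It states that a thunk using reads, writes and CAS can be simulated with constant overhead so that any number of interleaved runs have the effect of one run, ending when the first of them finishes.

The lower bound needs critical sections to take time. A *round* is a stretch of an execution in which no process takes two steps. We assume that attempts may submit a *sequential* thunk of length $T\ge2$, meaning that its interval never fits in $T-1$ consecutive rounds. This holds whenever a finished run spends a step on each of the $T$ operations. It also holds for a chain of $T$ dependent reads when helpers share progress, since a reader needs another step to use or pass on what it read.

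**Observation 4.2.** *If attempts pairwise share a lock and have sequential thunks of length $T$, then at most $\lceil r/(T-1)\rceil$ of their thunks start in any $r$ consecutive rounds.*

*Proof.* If two thunks started within $T-1$ consecutive rounds, the interval of the first would fit in those rounds. ∎

## 5 The Lower Bound

**Theorem 5.1.** *Let $\kappa,T\ge2$ and $L\ge1$. Suppose there are at least $\kappa L$ processes and $L(L+1)/2$ locks, and that attempts may submit sequential thunks of length $T$. If an algorithm with step bound $S$ is $v$-fair against the strong adversary, then*
$$v=O\left(\min\left\{\frac{S}{\kappa LT},\ \frac{S^2\sqrt{\log(\kappa L)}}{(\kappa LT)^{3/2}}\right\}\right).$$
*The first bound also holds in the oblivious model.*

We may assume $v>0$. An attempt that runs alone can then succeed, so $S\ge T$.

Form $L+1$ teams of $\lfloor\kappa/2\rfloor$ processes, with one lock for each pair of teams. Each process always requests the $L$ locks of its team, with a sequential thunk. Any two attempts share a lock, and no lock has contention above $\kappa$.

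Discard at most three processes so that their number $n$ is a multiple of 4. If $n=0$, then $\kappa L=O(1)$ and the theorem is trivial. Otherwise $n=\Theta(\kappa L)$. Only these $n$ processes run from now on, and we use the same name for a process and its current attempt. Put
$$t=T-1,\qquad B=2S/t .$$
Then $B\ge2$ and $B\ge\lceil S/t\rceil$.

Start $n$ attempts and run them round-robin. By Observation 4.2, at most $B$ succeed. Hence
$$v\le B/n. \tag{1}$$
This is the first bound, and the schedule is oblivious. The rest of the section proves the second.

### 5.1 The Value of an Attempt

A live attempt is *waiting* if its thunk has not started. Let $C$ be a reachable configuration, including the pending coins and the outcomes of past attempts. Let $Z$ be a set of processes, which we call *parked*.

Define $U_p(C,Z)$ as the infimum of the probability that $p$ does not fail, over strong adversaries that start from $C$ and never schedule a process in $Z$.

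**Lemma 5.2.** *The following hold, with expectations taken over the newly drawn coin.*

1. *If $C'$ results from $C$ by a step or invocation of a process outside $Z$, then $U_p(C,Z)\le\mathbb E\,U_p(C',Z)$ for each attempt $p$ live in $C$.*
2. *$U_p(C,Z)\le U_p(C,Z\cup\{q\})$, and the right side does not depend on the pending coin of $q$.*
3. *If $C'$ results from invoking $p$, then $\mathbb E\,U_p(C',Z)\ge v$.*
4. *The sum of $U_p(C,Z)$ over waiting attempts $p\notin Z$ is at most $B$.*

*Proof.* For part 1, the adversary can make that move and then play arbitrarily close to optimally. For part 2, parking $q$ only removes strategies, and the coin of a process that never moves has no effect. Part 3 is Definition 4.1. For part 4, run the waiting attempts outside $Z$ round-robin. They all respond within $S$ rounds, and at most $\lceil S/t\rceil$ of them succeed. This one strategy bounds all their values at once. ∎

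### 5.2 Collecting Value

We define a random execution, driven by an *observer* who learns about coins only through signals. Each signal depends on one pending coin and on fresh randomness. A step is executed only after its coin has been fully revealed. The observer therefore knows the configuration apart from the pending coins, and these coins are independent given its knowledge $\mathcal F$.

The *weight* of a waiting attempt $p\notin Z$ is
$$x_p=\mathbb E[U_p(C,Z)\mid\mathcal F].$$
All other attempts have weight 0. By Lemma 5.2(4), the weights sum to at most $B$. Set
$$\theta=\frac{16B}{n},\qquad W=44\,\theta\sqrt{\frac{nt}{\ln n}},\qquad \varepsilon=\frac{11\theta^2}{W}.$$
Note that $W\ge44\theta$, so $\varepsilon\le\theta/4$. Our potential is
$$\Psi=\sum_p f(x_p),\qquad f(x)=W\ln(1+x/W).$$
The function $f$ is increasing and concave, and $x-x^2/(2W)\le f(x)\le x$ for $x\ge 0$. In particular $\Psi\le B$. Small weights count almost in full, while serving one attempt removes at most $f(1)$.

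The observer starts with $Z=\emptyset$ and invokes an attempt on every process. Whenever an attempt responds, it immediately invokes another on the same process. It arranges the executed steps in rounds of exactly $n/2$ steps. While $|Z|<n/4$, it repeats the following *move*.

**Choose.** Pick a process $q\notin Z$ that has weight below $\theta$ and has not stepped in the current round. One exists: fewer than $n/4$ processes are parked, at most $B/\theta=n/16$ have weight at least $\theta$, and fewer than $n/2$ have stepped.

**Signal.** Let $y(c)$ be the weight $q$ would have if its pending coin were revealed to be $c$. Its mean is $x_q<\theta$.

If $y(c)\le2\theta$ for every possible $c$, the signal is the coin itself. Otherwise, the signal is $\bot$ whenever $y(c)>2\theta$. For the remaining outcomes it is $\bot$ with probability $\rho$, and the coin itself with probability $1-\rho$. Choose $\rho$ so that $\mathbb E[y\mid\bot]=2\theta$. This is possible by continuity, since that mean exceeds $2\theta$ at $\rho=0$ and equals $x_q$ at $\rho=1$.

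Write $X_p$ for the weights after the signal. In both cases,
$$\mathbb E X_p=x_p\ \text{ for all }p,\qquad X_q\le2\theta,\qquad \Pr[\bot]\le\frac{x_q}{2\theta}<\frac12. \tag{2}$$

**Park or step.** For each waiting $p\notin Z\cup\{q\}$, let
$$a_p=\mathbb E[U_p(C,Z\cup\{q\})\mid\mathcal F].$$
By Lemma 5.2(2) and the independence of the pending coins, the signal does not change $a_p$, and $X_p\le a_p$. Define
$$D_p=\frac{a_p-X_p}{W+a_p}\ge0,\qquad D=\sum_{p\ne q}D_p.$$
Here and below, sums over $p\neq q$ range over these attempts.

If $WD\ge3\theta$, park $q$. Otherwise execute its step, unless the signal was $\bot$, in which case do nothing.

**Lemma 5.3.** *Let $\Psi'$ be the potential after the parking decision and before any step. Let $\chi$ be 1 if $q$ is parked and 0 otherwise. Given the observer's knowledge before the move,*
$$\mathbb E[\Psi'-\theta\chi]\ge\Psi-\varepsilon.$$

*Proof.* We first show that, for every signal,
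$$\Psi'-\theta\chi\ \ge\ \sum_{p\ne q}f(a_p)-WD+X_q-\varepsilon. \tag{3}$$

If $q$ is parked, the left side equals $\sum_{p\ne q}f(a_p)-\theta$. Inequality (3) follows because $-WD+X_q\le-3\theta+2\theta$.

Otherwise $D<3\theta/W<1/2$. Since $\ln(1-z)\ge-z-z^2$ on $[0,1/2]$,
$$f(X_p)=f(a_p)+W\ln(1-D_p)\ge f(a_p)-WD_p-WD_p^2.$$
We also have
$$W\sum_{p\ne q}D_p^2\le WD^2\le 9\theta^2/W,\qquad f(X_q)\ge X_q-2\theta^2/W.$$
Adding these inequalities gives (3).

Now take expectations. Since $f'(a)=W/(W+a)$, concavity gives
$$f(a_p)-W\,\mathbb E D_p=f(a_p)+f'(a_p)(x_p-a_p)\ge f(x_p).$$
Finally, $\mathbb EX_q=x_q\ge f(x_q)$. ∎

**Lemma 5.4.** *A step lowers $\Psi$ by at most $f(1)$ for each thunk that it starts. An invocation raises $\Psi$ by at least $f(v)$.*

*Proof.* By Lemma 5.2(1), an attempt that remains waiting loses no weight, and an attempt that fails in the step had weight 0. Any other attempt that stops waiting has had its thunk started, and its weight was at most 1. A new attempt has weight at least $v$ by Lemma 5.2(3). ∎

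### 5.3 Proof of Theorem 5.1

Fix an integer $H$. Stop after $H$ moves, or earlier if $|Z|$ reaches $n/4$. At that point, let $\tau$ be the number of moves, $N$ the number of steps, $I$ the number of invocations, and $R$ the number of thunks started. Summing Lemmas 5.3 and 5.4 up to this bounded stopping time gives
$$B\ \ge\ \mathbb E\Psi\ \ge\ f(v)\,\mathbb EI-f(1)\,\mathbb ER+\theta\,\mathbb E|Z|-\varepsilon\,\mathbb E\tau .$$

We bound three of these quantities.

- The step bound gives $I\ge N/S$.
- Observation 4.2 gives $R\le 2N/(nt)+1$.
- By (2), each move parks a process or executes a step with probability at least $1/2$. Hence $\mathbb E\tau\le2\,\mathbb EN+2\,\mathbb E|Z|$.

Using $f(1)\le1$ and $2\varepsilon\le\theta/2$, we obtain
$$B+1\ \ge\ \gamma\,\mathbb EN+\frac\theta2\,\mathbb E|Z|,\qquad\text{where}\quad\gamma=\frac{f(v)}S-\frac{2f(1)}{nt}-2\varepsilon. \tag{4}$$

Suppose $\gamma>0$. Then $\mathbb EN$, and hence $\mathbb E\tau$, is bounded independently of $H$. As $H\to\infty$, Markov's inequality gives $\Pr[\tau=H]\to0$, so $\mathbb E|Z|\to n/4$. Now (4) gives $B+1\ge\theta n/8=2B$, which contradicts $B\ge2$.

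Thus $\gamma\le0$. Since $W\ge44\theta\ge 1408/n$, we have $f(1)\le W\ln n$. Therefore
$$f(v)\le S\left(\frac{2W\ln n}{nt}+\frac{22\theta^2}{W}\right)=88.5\,S\theta\sqrt{\frac{\ln n}{nt}}.$$
By (1), $v\le W$, so concavity gives $f(v)\ge v\ln2$. Substituting $\theta=32S/(nt)$ yields
$$v\le4096\,\frac{S^2\sqrt{\ln n}}{(nt)^{3/2}}.$$
Since $n=\Theta(\kappa L)$ and $t=\Theta(T)$, the theorem follows. ∎

## 6 A Shared Server

From here on there is one lock, and $P\ge\kappa\ge2$. Both of our algorithms let the attempts jointly simulate a sequential *server*, in the manner of a universal construction [12]. We assemble it from known techniques.

### 6.1 Snapshot Arrays

A *snapshot array* is a linearizable array with one cell per process. A process updates its cell in $O(\log P)$ steps. A snapshot takes $O(1)$ steps. It returns an immutable balanced tree over the cells, in which each node holds a sum or maximum over the cells below it.

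This is Jayanti's $f$-array [13], with each node pointing to an immutable record that also points to its children's records, as in [10]. An update replaces its leaf record. It then refreshes each ancestor twice, by reading the ancestor, reading its children, and trying to install a fresh record with CAS.

### 6.2 Epochs

The server's program is divided into *epochs* $1,2,\dots$ of bounded length. A shared register holds the current epoch number $e$. To *help*, a process reads $e$, executes that epoch from its beginning, and tries to CAS the register from $e$ to $e+1$.

We keep the helpers consistent by the logging method of [7]. After each read, a helper tries to CAS the result into the next cell of the epoch's write-once log, and continues with the value stored there. All helpers thus follow the same path. Locations written only by the server carry version numbers. A write is a logged read followed by a CAS that increases the version, so only the first helper's CAS takes effect.

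A read takes effect when the logged value was read. Each operation therefore takes effect after the previous one and before the next, as if one process performed them all.

The procedure `sync()` helps twice. When it returns, an epoch that began after the call has finished.

Each attempt has a descriptor containing its idempotent thunk and a status, initially `active`. The server calls `serve`, and each attempt calls `finish` to obtain its result.

```
serve(p):
  if p.status == active:
    CAS(p.status, active, won)
    if p.status == won: run p.thunk

finish(p):
  CAS(p.status, active, lost)      // p withdraws
  sync()
  return p.status == won
```

**Lemma 6.1.** *These procedures provide mutual exclusion. An attempt that is served before it withdraws does not fail.*

*Proof.* A status changes at most once. A thunk runs only in the call of `serve` that changes its status to `won`. Every helper finishes that thunk before continuing, and an epoch begins only after some helper has finished the previous one. So the intervals are disjoint. The `sync` in `finish` completes the epoch in which a successful attempt was served. ∎

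### 6.3 The Oblivious Case

**Theorem 6.2.** *For every integer $1\le m\le\kappa$, there is a single-lock algorithm using reads, writes and CAS that has step bound $O(m(T+\log P))$ and is $\big(1-(1-1/\kappa)^m\big)$-fair in the oblivious model.*

*Proof.* An attempt puts its descriptor in a snapshot array that counts nonempty cells. It calls `sync` $m$ times, calls `finish`, and empties its cell before responding.

In each epoch the server takes a snapshot and serves a uniformly random descriptor in it, if there is one. To agree on this choice, each helper draws a rank and tries to CAS it into the log. A draw affects nothing before that CAS. Which helper arrives first is therefore independent of the draws, and the logged rank is uniform given the history.

At least $m$ epochs whose snapshots contain $p$ finish before $p$ withdraws. Each chooses $p$ with conditional probability at least $1/\kappa$. ∎

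This fairness is $1/\kappa$ for $m=1$, and at least $m/(2\kappa)$ in general. The proof uses only that the adversary cannot see pending coins.

## 7 The Lock Algorithm

**Theorem 7.1.** *Given $\kappa$, $T$ and an integer $1\le m\le\kappa$, there is a single-lock algorithm using reads, writes, CAS and fetch-and-increment with the following properties.*

- **Step bound.** *Each attempt takes $O\big(m(T+\log P)\log\kappa+\log^2P\big)$ steps.*
- **Fairness bound.** *Against the strong adversary, it is $v$-fair for*
$$v=\Omega\left(\frac1{\log^4\kappa}\min\left\{\frac m\kappa,\ \frac{m^2\sqrt T}{\kappa^{3/2}}\right\}\right).$$

**Batches.** An attempt *announces* itself in a snapshot array and then calls `sync`. A cell holds its process's latest descriptor and the number of attempts that process has announced. The tree sums these numbers.

Epoch $e$ takes and stores a snapshot $A_e$, where $A_0$ is the initial array. Its *batch* consists of the attempts announced in $A_e$ but not in $A_{e-1}$. Because of the `sync`, they are all live when $A_e$ is taken. A batch therefore has $k\le\kappa$ members, from distinct processes. We rank them by process number. Walking down both trees converts between a member and its rank in $O(\log P)$ steps.

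An attempt must be able to find its batch even after a long delay. For this purpose, epoch $e$ stamps the number $e$ on the descriptor in cell $e\bmod P$ of $A_e$, unless it already has a stamp. After its first `sync`, an attempt reads the number of the last finished epoch, and then its own stamp. Let $e^*$ be the stamp if there is one, and that epoch number otherwise. Its batch belongs to one of the $P$ epochs ending at $e^*$, since it would otherwise have been stamped earlier. Binary search finds it in $O(\log^2P)$ steps.

If $k\le m$, the server serves the whole batch. Otherwise the batch, its members and its epoch have *class* $h$, the least integer with $k\le m2^h$. Thus $1\le h\le\lceil\log_2\kappa\rceil$. Class $h$ uses the following parameters.

| Parameter | Meaning |
|---|---|
| $K=m2^h$ | capacity of a batch, so $K/2<k\le K$ |
| $J=2m(h+1)$ | visits per epoch |
| $g=KT+1$ | seats on a jury, an odd number |
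| $d=\sqrt g/(4h)$ | missing votes tolerated |
| $b=\lceil4\kappa J/K+\kappa/d\rceil$ | bound on stuck juries |
| $Q=3b(h+2)$ | bound on unretired brackets |
| $M=2Q(h+1)$ | bound on rivals in the final draw |

Since $K<2\kappa$, we have $b>2J$.

**Brackets.** A batch of class $h$ is divided among $m$ *brackets*, which are complete binary trees of height $h$. The members *own* the first $k$ of the $K$ leaves, in rank order. Inner nodes are initially unowned. Each bracket has a *cursor*, which starts at the root and becomes null when the bracket is *retired*. The server keeps a FIFO queue of unretired brackets for each class. Creating a bracket takes constant time, since it only reserves zero-initialized memory.

**Juries.** A jury has a seat counter and two tallies, `left` and `right`. All three are updated by fetch-and-increment (`FAI`). Its voters are the batch of the epoch that creates it.

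**Express registers.** Each class has $m$ *express registers*. Each is a snapshot array that reports the entry with the largest ticket. Tickets come from one global counter.

```
epoch(e):
  store A_e; stamp cell e mod P
  if the batch has at most m members: serve them all
  else:
    append its m brackets to the queue of its class
    visit the first min(J, queue length) brackets of that queue
    publish the batch's brackets and the juries just created
  for each nonempty express register of each class:
    serve the attempt with the largest ticket

visit(G):
  remove G from the front of its queue
  if G has a jury:
    read its tallies left and right
    if left + right >= g - d:
      move the cursor to the right child if right > left,
        and to the left child otherwise
      discharge the jury
  if the cursor's node has an owner p: serve(p); retire G
  else if the cursor is at a leaf: retire G
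  else:
    if G has no jury: create one for it
    append G to the queue

tryLock(thunk):
  announce a new descriptor p; sync(); find p's batch
  if the batch has more than m members:
    let G be p's bracket
    for each jury published with the batch, 4T times:   // vote
      if FAI(jury.seats) < g:
        flip a fair coin and increment that tally
    for i = 1 to h:                                     // climb
      read G.cursor; break if null or of height < i
      flip a coin with Pr[heads] = 1/(2h) if i == 1, else 1/2
      break if tails
      CAS the owner of p's height-i ancestor from none to p
      break if the CAS failed
    u = FAI(ticket)                                     // final draw
    read G.cursor
    if it is a node that p owns:                        // p qualifies
      draw z uniformly from {0, ..., 2M-1}
      if z < m: write (u, p) to express register z of class h
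  sync()
  return finish(p)
```

### 7.1 Safety and Step Bound

Mutual exclusion follows from Lemma 6.1. An epoch makes $O(m\log\kappa)$ visits and calls of `serve`, each costing $O(T+\log P)$ steps. An attempt helps a constant number of epochs. It also spends $O(\log^2P)$ steps finding its batch, $O(JT)$ voting, and $O(h+\log P)$ climbing and drawing. This proves the step bound.

### 7.2 Bounding the Backlog

The next two lemmas hold in every execution. This matters because the player can wait for an unlikely configuration before starting its victim. A published jury is *stuck* if its tallies sum to less than $g-d$.

**Lemma 7.2.** *At any time, at most $b$ juries of class $h$ are stuck.*

*Proof.* Consider first a stuck jury with all its seats taken. More than $d$ of those seats have not yet produced a vote. Each live attempt holds at most one such seat in total, so there are at most $\kappa/d$ of these juries.

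A jury with a free seat has received at most $KT$ requests. Each member of its batch that has responded made $4T$ requests, so at most $K/4$ members have responded. More than $K/4$ are therefore live. There are at most $4\kappa/K$ such batches, and each has at most $J$ juries. ∎

**Lemma 7.3.** *At any time, at most $Q$ brackets of class $h$ are unretired.*

*Proof.* Give an unretired bracket potential $h+1$ before its first visit, and the height of its cursor afterwards. Let $\Phi$ be the total for class $h$. Between visits, $\Phi$ is at least the number of unretired brackets, and visits do not increase that number.

An epoch of class $h$ adds $m(h+1)=J/2$ to $\Phi$. A visit never increases $\Phi$, and it decreases $\Phi$ unless it finds a jury with too few votes.

Divide the epochs of class $h$ into consecutive blocks of $r=\lceil2b/J\rceil$. Then $2b\le rJ\le3b$, and a block adds $rJ/2$ to $\Phi$.

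Suppose a block starts with at least $rJ$ brackets in the queue. Its $rJ$ visits go to distinct brackets that were present at its start. Tallies only increase, so a jury found with too few votes was already stuck at the start. By Lemma 7.2, at least $rJ-b\ge rJ/2$ visits decrease $\Phi$. Hence $\Phi$ does not increase over the block.

Otherwise, the block starts with $\Phi\le rJ(h+1)$ and ends with $\Phi\le rJ(h+3/2)$.

By induction, $\Phi\le rJ(h+3/2)$ at every block boundary. Thus $\Phi\le rJ(h+2)\le Q$ throughout. ∎

### 7.3 Fairness

Replacing atomic objects by linearizable ones can change probabilities [11]. We avoid this problem by defining events on local coins, and showing that they force success in every execution.

A *trial* is a finite table of independent coins, together with an event called *good*. It is *opened* at a time determined by the execution so far, before any of its coins is drawn. Its distribution and good event are fixed at that time. Each later draw is assigned to a table entry before its outcome is known.

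We may sample the whole table on opening, and show each entry to the adversary only when it is drawn. This does not change the distribution of the execution. We stop opening trials once one is not good.

**Lemma 7.4.** *Suppose a bounded number of trials are opened. Suppose also that, whenever all of them are good, the product of their probabilities of being good is at least $\pi$. Then all of them are good with probability at least $\pi$, provided each has positive probability of being good.*

*Proof.* Let $\pi_i$ be the probability for the $i$th trial, and let $Y$ be the product of $\mathbf 1[\text{trial }i\text{ is good}]/\pi_i$ over opened trials. Given the execution up to an opening and all earlier tables, the new factor has mean 1. So $\mathbb EY=1$. Also $Y\le1/\pi$, and $Y=0$ unless all trials are good. ∎

Fix an execution up to the invocation of $p$. If $p$'s batch has at most $m$ members, then $p$ is served before it withdraws, and we open no trials. Otherwise, let $h$ be its class and $G$ its bracket. We call the path from $p$'s leaf to the root *$p$'s path*. We use four kinds of trial, all opened after $p$'s invocation.

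**The other climbers.** When $G$ is created, open a trial containing $h$ climbing coins for each of its other members. It is good if none of them has enough initial heads to reach $p$'s path. At most $2^{i-1}$ members first meet this path at height $i$, and each reaches that height with probability $2^{-i}/h$. By a union bound, the trial is good with probability at least $1/2$.

**The climb of $p$.** Each climbing coin of $p$ is a trial, opened just before it is flipped. It is good if it is heads.

**The juries of $G$.** When a jury of $G$ is created, open a trial containing one coin for each of its $g$ seats. It is good if the child on $p$'s path has a margin greater than $d$ among all $g$ coins. In that case, any $g-d$ or more of the votes give a majority for this child. So the cursor stays on $p$'s path while the trials are good.

The margin is odd, the interval $[-d,d]$ contains at most $2d$ odd integers, and each margin has probability at most $1/\sqrt g$. By symmetry, the trial is good with probability at least
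$$\frac12\left(1-\frac{2d}{\sqrt g}\right)=\frac12\left(1-\frac1{2h}\right).$$

**The final draw.** Let $\sigma$ be the moment just before $p$ takes its ticket. At $\sigma$, open a trial containing $p$'s draw $z_0$ and the draws $z_1,\dots,z_M$ of the first $M$ other attempts of class $h$ to qualify after $\sigma$. Attempts qualify at their last read of the cursor, before drawing. The trial is good if $z_0<m$ and no other $z_i$ equals $z_0$. This has probability
$$\frac m{2M}\left(1-\frac1{2M}\right)^M\ge\frac m{4M}.$$

If all trials are good, the cursor stays on $p$'s path, and no other attempt owns a node of that path. Since $p$ owns its leaf, $G$ can then be retired only by serving $p$.

**Lemma 7.5.** *If all trials are good, $p$ flips $a$ climbing coins, and $G$ receives $j$ juries, then $a+j\le h+1$.*

*Proof.* Both numbers are at most $h$, so assume both are positive. The last jury is created at height $s=h-j+1$, after the server has found the cursor's node unowned.

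Before its last flip, $p$ owned its path up to height $a-1$ and then saw the cursor at height at least $a$. If $s\le a-1$, the cursor reached height $s$ after that read, and the server would have found $p$ as the owner. Hence $s\ge a$. ∎

**Lemma 7.6.** *If all trials are good, then $p$ does not fail.*

*Proof.* Suppose it fails. Then $G$ is still unretired when $p$ withdraws.

None of $p$'s climbing coins or CAS operations failed. Its climb therefore ended at the root, or on seeing the cursor at a node it already owned. From $\sigma$ until $G$ is retired, the cursor is at a node owned by $p$. So any visit to $G$ that begins after $\sigma$ serves $p$.

We count the attempts of class $h$ that qualify between $\sigma$ and $p$'s withdrawal. By Lemma 7.3, at most $Q$ brackets of this class are unretired at $\sigma$. The epoch in progress adds at most $m$. After it, $G$ is visited within $\lceil Q/J\rceil$ epochs of class $h$, each of which adds $m$ more. Thus at most
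$$Q+m(2+Q/J)\le2Q$$
brackets of class $h$ are unretired at some point in this period. Each has at most $h+1$ cursor positions, and each position has at most one owner. So at most $M=2Q(h+1)$ attempts qualify.

Now $p$ qualifies, writes to express register $z_0$, and calls `sync`. The server reads that register during the `sync`. An entry with a larger ticket would come from another attempt of class $h$ that took its ticket, and qualified, after $\sigma$. Its draw is among $z_1,\dots,z_M$, so it did not write to register $z_0$. The server therefore serves $p$ before it withdraws, a contradiction. ∎

*Proof of the fairness bound in Theorem 7.1.* We have $(1-1/(2h))^j\ge1/2$ for $j\le h$. By Lemma 7.5, when all trials are good, the product of their probabilities is at least
$$\frac12\cdot\frac{2^{-a}}h\cdot\frac{2^{-j}}2\cdot\frac m{4M}\ \ge\ \frac{m}{32h2^hM}=\frac{m^2}{32hKM}.$$
Here $M=O(h^2b)$. Since $K<2\kappa$,
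$$Kb\le K+4\kappa J+\frac{4h\kappa K}{\sqrt g}=O\left(h\kappa\left(m+\sqrt{\kappa/T}\right)\right).$$
For every class, the product is therefore
$$\Omega\left(\frac{m^2}{\kappa\,\big(m+\sqrt{\kappa/T}\big)\log^4\kappa}\right).$$
Lemmas 7.4 and 7.6 give the stated bound. ∎

To obtain Theorem 1.1, take $m=\lfloor S/(cT\log^2\kappa)\rfloor$ in Theorems 6.2 and 7.1. For $P\le\mathrm{poly}(\kappa)$ and sufficiently large $c$, both algorithms have step bound $S$. Their fairness matches Theorem 5.1 with $L=1$ up to polylogarithmic factors.

## 8 Discussion

For one lock with polynomially many processes and $2\le T\le\kappa$, fairness $1/\kappa$ against the strong adversary costs $\tilde\Theta(\kappa^{1/4}T^{3/4})$ steps. In the oblivious model it costs $O(T+\log\kappa)$. The scheduler assumption of [6] thus makes a polynomial difference for short critical sections, and no choice of synchronization primitive removes it.

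Several questions remain. Our lower bound covers attempts on many locks, but we have no matching algorithm for $L>1$. It also concerns worst-case step bounds, as in [6], and does not address bounds that hold only in expectation. Finally, our algorithms do not reclaim memory, and we have not tried to minimize their logarithmic factors.
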